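\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\ENN}{\ensuremath{\mathsf{ENN_{SoM}}}}
\newcommand{\EP}{\ensuremath{\mathsf{EP_{SoM}}}}
\newcommand{\PT}{\ensuremath{\mathsf{PTIME}}}
\newcommand{\PS}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\AAA}{\mathfrak A}
\newcommand{\BBB}{\mathfrak B}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Lag}{\mathcal L}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{Eventual non-negativity and positivity of weighted sums of matrix powers beyond diagonalizable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighted sums of matrix powers beyond diagonalizable matrices}
\institute{}
\maketitle

\begin{abstract}
Several questions about the long-term behaviour of linear systems ask whether a sum $\sum_{i=1}^m w_iA_i^n$, with rational weights and rational $k\times k$ matrices, is entrywise non-negative (or positive) for all large $n$. Akshay, Chakraborty and Pal decided both problems for diagonalizable matrices, through an effective reduction to real algebraic matrices with distinct eigenvalues.

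Our main result is a polynomial-time reduction to \emph{rational} matrices of the same dimension with distinct eigenvalues. It is valid whenever the defective eigenvalues satisfy a non-resonance condition. This places both problems in $\PS$ for a class that includes all sums of diagonalizable matrices, of matrices with real spectrum, and of arbitrary $3\times3$ matrices.

We then classify both problems for every fixed pair $(m,k)$. Eventual non-negativity is in $\PT$ if $m=1$ or $k\le3$. Eventual positivity is in $\PT$ in these cases and also for $(m,k)=(2,4)$. In every remaining case, a decision procedure would compute the Lagrange constants of a family of transcendental numbers, which is an open problem in Diophantine approximation. Finally, when $m$ is unbounded, both problems are hard for the universal theory of the reals already for $k=2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

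The state of a discrete-time linear system after $n$ steps is determined by the $n$th power of a matrix. If several systems are aggregated, or if a system runs in one of several unobserved modes, that power is replaced by a weighted sum of powers. It is natural to ask whether negative entries of this sum are only transient. Akshay, Chakraborty and Pal~\cite{ACP} formalized the question as follows. \emph{\bfseries An instance $\AAA$ is a list of pairs $(w_1,A_1),\ldots,(w_m,A_m)$ with $w_i\in\Q$ and $A_i\in\Q^{k\times k}$. Is every entry of $\sum\AAA^n:=\sum_{i=1}^m w_iA_i^n$ non-negative (resp.\ positive) for all but finitely many $n$?} We keep their names $\ENN$ and $\EP$ for the two problems. We write $\ENN(m,k)$ and $\EP(m,k)$ when $m$ and $k$ are fixed.

It is shown in~\cite{ACP} that, in unbounded dimension, two matrices suffice to express ultimate positivity of linear recurrence sequences, whose decidability is open. On the positive side, that paper decides both problems when all the $A_i$ are diagonalizable, by reducing them to instances made of real algebraic \emph{simple} matrices, i.e.\ matrices with distinct eigenvalues. The case $m=1$ has since been settled. Eventual non-negativity of one matrix is decidable~\cite{DOW}, and is in fact in $\PT$~\cite{DCosta}, as was already known for eventual positivity~\cite{Noutsos}.

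This leaves sums of two or more matrices with non-trivial Jordan blocks. Our contributions are as follows.

\begin{enumerate}
\item We strengthen the reduction of~\cite[Theorem 5]{ACP}. Ours runs in polynomial time and produces rational simple matrices of the same dimension (Theorem~\ref{thm:main}). On diagonalizable instances it preserves the sum exactly. It preserves the answers to both problems on all \emph{non-resonant} instances. These include every instance in which no two defective eigenvalues of equal modulus have arguments that are, respectively, a rational and an irrational multiple of $\pi$. For $\EP$, a Perron--Frobenius argument also covers a class of resonant instances.

\item It follows that both problems are in $\PS$ for non-resonant instances (Theorem~\ref{thm:decide}). In particular, they are decidable for any number of arbitrary $3\times3$ matrices. For unbounded $m$ they are hard for the universal theory of the reals even for simple $2\times2$ matrices (Theorem~\ref{thm:dimtwo}).

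\item We classify both problems for every fixed $(m,k)$ (Theorem~\ref{thm:class} and Table~\ref{tab:class}). Each case is in $\PT$ or is \emph{Lagrange-hard}. The latter means that it meets the Diophantine obstacle found by Ouaknine and Worrell for recurrences of order six~\cite{OWlow}; it is not a claim of undecidability. The two classifications differ at exactly one pair, $(m,k)=(2,4)$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{$\ENN(m,k)$ and $\EP(m,k)$ for fixed $m$ and $k$. The first row is due to~\cite{DCosta,Noutsos}.}
\label{tab:class}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{c|c|c|c}
 & $k\le3$ & $k=4$ & $k\ge5$\\ \hline
$m=1$ & $\PT$ & $\PT$ & $\PT$\\ \hline
$m=2$ & $\PT$ & \begin{tabular}{c}$\EP$: $\PT$\\ $\ENN$: Lagrange-hard\end{tabular} & Lagrange-hard\\ \hline
$m\ge3$ & $\PT$ & Lagrange-hard & Lagrange-hard
\end{tabular}
\end{table}

\subsection{Potential applications}

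\noindent{\bf Multi-modal systems.} In the partially observable systems considered in~\cite{ACP}, mode $i$ is chosen once, with probability $w_i$, and $\sum\AAA^n$ maps the initial state to the expected state at time $n$. Motion with constant velocity or constant acceleration is described by a Jordan block, so such modes are not diagonalizable. Our procedure allows any mixture of them with diagonalizable modes such as rotations. It also allows arbitrary affine maps of the plane, written as $3\times3$ matrices.

\medskip
\noindent{\bf Comparing flows.} With weights of both signs, $\ENN$ asks whether one aggregate of flows or Markov chains eventually dominates another. Our procedure applies to all such comparisons on at most four nodes, with no assumption on the spectra.

\subsection{Other related work}

Ouaknine and Worrell decided ultimate positivity for recurrences of order at most five~\cite{OWlow} and for simple recurrences of any order~\cite{OWsimple}. We use the second algorithm as a subroutine, and our analysis of leading terms follows their use of the growth theorem for sums of $S$-units~\cite{Evertse,FH}. It is known that this kind of argument tolerates polynomial coefficients on non-dominant terms (see the discussion in~\cite{HeJian}). Ordering terms by modulus and then by degree is also standard (see e.g.~\cite{Kelmendi}), and Galois conjugates are used to constrain dominant roots in~\cite{KNOW}. Decidability alone, in the non-resonant case, can be obtained by applying these ideas to each of exponentially many residue classes. Our reduction treats all classes at once, in polynomial time and without computing them. The idea of rescaling eigenvalues to obtain simple matrices comes from~\cite{ACP}.

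The scalar sequences behind our lower bounds are those of~\cite{OWlow,OWsimple}, and the use of a second matrix to cover unwanted entries is from~\cite{ACP}. What we add is their realization with the smallest parameters not covered by our algorithms. Finally, recent preprints~\cite{HeJian,SkolemPos} give algorithms that decide whether \emph{all} terms of a simple recurrence are non-negative. They supply the oracle in Corollary~\ref{cor:threshold}, and none of our proofs depends on them.

\section{Preliminaries}
\label{sec:prelim}

Inequalities between matrices are entrywise, $A[p,q]$ is an entry of $A$, and $J_k$ is the $k\times k$ all-ones matrix. Rational numbers are written in binary. An eigenvalue of a matrix is \emph{defective} if it has a Jordan block of size at least two.

A non-zero algebraic number $\alpha$ is of \emph{real type} if $\alpha/|\alpha|$ is a root of unity, and is \emph{rotating} otherwise. It is \emph{maximal} if none of its Galois conjugates has larger modulus.

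\begin{definition}
\label{def:res}
Let $\Delta(\AAA)$ be the set of non-zero maximal algebraic numbers that are a defective eigenvalue of some $A_i$. The instance $\AAA$ is \emph{tame} if every element of $\Delta(\AAA)$ is of real type. It is \emph{resonant} if $\Delta(\AAA)$ contains an element of real type and a rotating element with the same modulus.
\end{definition}

Instances made of diagonalizable matrices are tame, and tame instances are non-resonant.

A linear recurrence sequence (LRS) is \emph{simple} if the characteristic polynomial of its minimal recurrence has no repeated root. Equivalently, it is a linear combination of geometric sequences. We use the following two results.

\begin{proposition}[{\cite[Theorem 4.3]{OWsimple}}]
\label{prop:OW}
Whether a simple rational LRS has only finitely many negative terms is decidable in polynomial space, and in polynomial time if its order is bounded by a constant.
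\end{proposition}

\begin{proposition}[{special case of \cite[Theorem 6]{FH}}]
\label{prop:growth}
Let $\alpha_1,\ldots,\alpha_s$ be non-zero algebraic integers such that no $\alpha_i/\alpha_j$ with $i\ne j$ is a root of unity, and let $\mu=\max_i|\alpha_i|>1$. Let $c_1,\ldots,c_s$ be non-zero algebraic numbers. For every $\varepsilon>0$ we have $|\sum_i c_i\alpha_i^t|\ge\mu^{(1-\varepsilon)t}$ for all large $t$.
\end{proposition}

The next lemma collects standard facts about the sums that arise as leading terms.

\begin{lemma}
\label{lem:trig}
Let $\Gamma$ be a finite non-empty set of algebraic numbers of modulus one, such that no quotient of two distinct elements is a root of unity. Suppose that $g(t)=\sum_{\gamma\in\Gamma}c_\gamma\gamma^t$ is real for all $t\in\mathbb N$, where the $c_\gamma$ are non-zero and algebraic.
\begin{enumerate}
\item If $g(t_0)<0$, then $g(t)<g(t_0)/2$ for infinitely many $t$.
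\item If $g(t)\ge0$ for all $t$, then $1\in\Gamma$ and $c_1>0$.
\item For every $\kappa\in(0,1)$ we have $|g(t)|/\kappa^t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By simultaneous Dirichlet approximation, there are arbitrarily large $t$ for which all the $\gamma^{t-t_0}$ are as close to $1$ as we wish.

(2) The Ces\`aro mean of $g$ is $c_1$ if $1\in\Gamma$, and $0$ otherwise. The mean of $g^2$ is $\sum|c_\gamma|^2>0$. If $g\ge0$, then $g^2\le g\cdot\sup g$, so the mean of $g$ is positive.

(3) Choose an integer $\mu\ge2$ such that all the $\mu\gamma$ are algebraic integers. Proposition~\ref{prop:growth}, applied to $\mu^tg(t)$, gives $|g(t)|\ge\mu^{-\varepsilon t}$ for large $t$. Take $\varepsilon$ with $\mu^{-\varepsilon}>\kappa$. \qed
\end{proof}

Write $\|y\|$ for the distance from $y$ to the nearest integer. The \emph{Lagrange constant} of a real number $x$ is $\Lag(x)=\liminf_{n\to\infty}n\|nx\|$. It lies in $[0,1]$ by Dirichlet's theorem.

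\begin{definition}
A decision problem is \emph{Lagrange-hard} if an oracle for it allows one to approximate $\Lag(\arg(a+bi)/2\pi)$ to any given precision, from any non-zero rationals $a,b$ with $a^2+b^2=1$.
\end{definition}

Ultimate positivity of LRS of order six is Lagrange-hard~\cite{OWlow}. To our knowledge, no algorithm for approximating these constants is known.

\section{Hardness in small dimension}
\label{sec:hard}

The reductions of~\cite{ACP} turn an LRS of order six into two $7\times7$ matrices. We first show that the same obstacle appears in smaller dimension. Section~\ref{sec:decide} gives algorithms for all the pairs $(m,k)$ not covered here.

\begin{theorem}
\label{thm:hard}
Let $m\ge2$ and $k\ge4$. Then $\ENN(m,k)$ is Lagrange-hard. If $(m,k)\ne(2,4)$, then $\EP(m,k)$ is Lagrange-hard. Both statements hold even if all weights are positive.
\end{theorem}

\begin{proof}
Fix non-zero rationals $a,b$ with $a^2+b^2=1$ and a common denominator $\nu\ge1$. Put $\theta=\arg(a+bi)$ and $x=\theta/2\pi$. The only roots of unity in $\Q(i)$ are $\pm1$ and $\pm i$, so $x$ is irrational. For each rational $r>0$ we construct an instance whose answer is yes if $r<\pi\Lag(x)$, and no if $r>\pi\Lag(x)$. Bisection of $[0,4]$ then approximates $\pi\Lag(x)$, and hence $\Lag(x)$.

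\smallskip\noindent\emph{The scalar sequence.} Following~\cite{OWlow}, let
\[
h_n=n(1-\cos n\theta)-r|\sin n\theta|=|\sin n\theta|\,\bigl(n\tan(\pi\|nx\|)-r\bigr).
\]
We have $\liminf n\tan(\pi\|nx\|)=\pi\Lag(x)$. Indeed, $\tan y\ge y$ on $[0,\pi/2)$, and $\|nx\|\to0$ along any subsequence realizing $\Lag(x)$. Moreover, $\nu^n\sin n\theta$ is a non-zero integer for $n\ge1$. Hence:
\begin{itemize}
\item if $r<\pi\Lag(x)$, then $h_n>0$ for all large $n$;
\item if $r>\pi\Lag(x)$, then for some $\delta>0$ we have $h_n\le-\delta\nu^{-n}$ infinitely often.
\end{itemize}

\noindent\emph{The common block.} Define the rational matrices
\[
R=\begin{bmatrix}a&-b\\ b&a\end{bmatrix},\qquad
Z=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad
M=\begin{bmatrix}R&\ -R+rbZ\\0&R\end{bmatrix}.
\]
Since $ZR=R^{-1}Z$ and $b=\sin\theta$,
\[
\sum_{j=0}^{n-1}R^jZR^{n-1-j}=\sum_{j=0}^{n-1}R^{2j-n+1}Z=\frac{\sin n\theta}{b}\,Z.
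\]
So the upper right block of $M^n$ is $-nR^n+r\sin(n\theta)Z$. Put
\[
Y_n=n(J_2-R^n)+r\sin(n\theta)Z .
\]
The off-diagonal entries of $Y_n$ are $n(1\pm\sin n\theta)>0$, and its smaller diagonal entry is $h_n$. Also $J_2+R^n>0$ for all $n\ge1$.

\smallskip\noindent\emph{The problem $\ENN(2,4)$.} Let $B=\frac12\left[\begin{smallmatrix}J_2&J_2\\0&J_2\end{smallmatrix}\right]$. As $J_2/2$ is idempotent,
\begin{equation}
\label{eq:gadget}
M^n+2B^n=\begin{bmatrix}J_2+R^n&Y_n\\0&J_2+R^n\end{bmatrix}.
\end{equation}
This matrix is non-negative exactly when $h_n\ge0$.

\smallskip\noindent\emph{The problem $\EP(3,4)$.} Add to~\eqref{eq:gadget} the $n$th power of $J_4/(8\nu)$, which is $(2\nu)^{-n}J_4/4$. The result is positive whenever $h_n>0$. It has a negative entry whenever $h_n\le-\delta\nu^{-n}$ and $n$ is large.

\smallskip\noindent\emph{The problem $\EP(2,5)$.} Let $\mathbf e=(1,1,1,1)$, and let $X$ be the $5\times5$ matrix each of whose columns is $(1,1,1,1,-4)^{\mathsf T}$. Then $X^2=0$. Put
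\[
A_1=\begin{bmatrix}M&0\\ \mathbf e(2I-M)&\ 2\end{bmatrix},\qquad A_2=I+X.
\]
By induction on $n$,
\[
A_1^n+A_2^n=\begin{bmatrix}M^n&0\\ \mathbf e(2^nI-M^n)&\ 2^n\end{bmatrix}+I+nX .
\]
The block in rows $1,2$ and columns $3,4$ is $Y_n$. Every other entry of the first four rows is $n+O(1)$, and every entry of the last row is $2^n+O(n)$. For large $n$, the sum is therefore positive exactly when $h_n>0$.

\smallskip\noindent\emph{Larger parameters.} To increase $m$, add zero matrices with weight $1$. To increase $k$, let $P$ be obtained from $I_k$ by repeating its last row. Let $Q$ be obtained from $I_k$ by replacing its last column with two copies of half that column. Then $QP=I_k$, so $\sum_i w_i(PA_iQ)^n=P(\sum\AAA^n)Q$. Each entry of this matrix is a positive multiple of an entry of $\sum\AAA^n$, and every entry of $\sum\AAA^n$ occurs. \qed
\end{proof}

When the number of matrices is unbounded, computational hardness starts in dimension two.

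\begin{theorem}
\label{thm:dimtwo}
With $m$ part of the input, $\ENN$ and $\EP$ are hard for the universal theory of the reals, even for simple $2\times2$ matrices.
\end{theorem}

\begin{proof}
Deciding whether a rational polynomial $f$ of degree four is non-negative on $[0,1]^s$ is hard for the universal theory of the reals~\cite[Theorem 5.1]{OWsimple}. As in~\cite[Section 5]{OWsimple}, compute in polynomial time multiplicatively independent numbers $e^{i\theta_1},\ldots,e^{i\theta_s}\in\Q(i)$ of modulus one. By Kronecker's theorem, every tail of the sequence $(\cos^2n\theta_1,\ldots,\cos^2n\theta_s)$ is dense in $[0,1]^s$. Expand
\[
y_n=f(\cos^2n\theta_1,\ldots,\cos^2n\theta_s)=c_0+\sum_{\varphi}c_\varphi\cos n\varphi .
\]
The coefficients are rational, and $\varphi$ ranges over polynomially many non-trivial integer combinations of the $\theta_j$ with bounded coefficients. The rotation $R_\varphi$ through $\varphi$ is rational, and it is simple because $e^{i\varphi}\ne\pm1$. For $n\ge1$,
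\begin{gather*}
R_\varphi^n+R_{-\varphi}^n=2\cos(n\varphi)I,\qquad \diag(1,0)^n+\diag(0,1)^n=I,\\
(J_2/4)^n=2^{-n-1}J_2 .
\end{gather*}
Thus $y_nI+2^{-n-1}J_2$ is a weighted sum of powers of simple $2\times2$ matrices. If $f\ge0$ on the cube, this sum is always positive. Otherwise $y_n$ is below a fixed negative number infinitely often, and the sum is not eventually non-negative. \qed
\end{proof}

\paragraph{Remark.} A $\PT$ bound for simple matrices of fixed dimension is stated in~\cite[Theorem 4(1)]{ACP}. Its proof requires an LRS of bounded order, and so applies when $m$ is fixed as well. By Theorem~\ref{thm:dimtwo}, this restriction is necessary unless $\mathsf P=\mathsf{NP}$.

\section{Upper bounds by reduction to simple matrices}
\label{sec:reduction}

This section proves our main theorem.

\begin{theorem}
\label{thm:main}
From any instance $\AAA$ of dimension $k$, one can compute in polynomial time an instance $\BBB$ made of rational simple $k\times k$ matrices, with the following properties.
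\begin{enumerate}
\item If $\AAA$ is eventually non-negative (resp.\ positive), then so is $\BBB$.
\item If every $A_i$ is diagonalizable, then $\sum\AAA^n=\sum\BBB^n$ for all $n\ge1$.
\item If $\AAA$ is tame, then for all large $n$, corresponding entries of $\sum\AAA^n$ and $\sum\BBB^n$ have the same sign in $\{-,0,+\}$.
\item If $\AAA$ is non-resonant, then $\AAA$ is eventually non-negative (resp.\ positive) if and only if $\BBB$ is.
\item If at most one of $A_1,\ldots,A_m$ has an eigenvalue of real type, then $\AAA$ is eventually positive if and only if $\BBB$ is.
\end{enumerate}
\end{theorem}

A Jordan block contributes factors $\binom nj$ to $\sum\AAA^n$. We replace $\binom nj$ by $\tau^{jn}$, where $\tau>1$ is so close to $1$ that the order of the growth rates is unchanged. The proof has two parts. First we show that the resulting sequence is a weighted sum of powers of rational simple matrices. Then we compare its signs with those of the original sum.

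\subsection{Constructing the simple instance}

Every $A\in\Q^{k\times k}$ has a Jordan--Chevalley decomposition $A=D+N$, with $D$ diagonalizable over $\mathbb C$, $N$ nilpotent and $DN=ND$. Both parts are rational and computable in polynomial time. To see this, let $\chi$ be the characteristic polynomial of $A$ and $\chi_0$ its squarefree part. By Hermite interpolation, $D=\psi(A)$ for the unique polynomial $\psi$ of degree less than $k$ with $\psi(z)\equiv z \pmod{\chi_0}$ and $\psi'\equiv0\pmod{\chi/\chi_0}$. These conditions form a rational linear system.

Let $D^+$ be the inverse of $D$ on $\im D$ and zero on $\ker D$. It is a rational polynomial in $D$. Put $C=ND^+$. The binomial theorem gives
\begin{equation}
\label{eq:binom}
A^n=\sum_{j=0}^{k-1}\binom njC^jD^n\qquad(n\ge k),
\end{equation}
where $C^0=I$. Let $C_i$ and $D_i$ be the matrices obtained in this way from $A_i$.

Let $\Lambda$ be the set of non-zero eigenvalues of $A_1,\ldots,A_m$. We need a rational $\tau>1$ such that
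\begin{equation}
\label{eq:tau}
\tau^k|\alpha|<|\alpha'|\qquad\text{whenever }\alpha,\alpha'\in\Lambda\text{ and }|\alpha|<|\alpha'|.
\end{equation}
The numbers $|\alpha|^2=\alpha\bar\alpha$ are eigenvalues of $\widehat A\otimes\widehat A$, where $\widehat A=A_1\oplus\cdots\oplus A_m$. Standard root bounds~\cite{Mignotte} give, in polynomial time, a rational lower bound $\delta\in(0,1]$ on the distances between distinct eigenvalues of this matrix, and a rational upper bound $H\ge1$ on their moduli. Take $\tau=1+\delta/(4kH)$. Then~\eqref{eq:tau} holds, because
\[
\tau^{2k}\le e^{\delta/(2H)}<1+\delta/H\le|\alpha'|^2/|\alpha|^2 .
\]

Write $U_n=\sum\AAA^n$ and $S_j(n)=\sum_iw_iC_i^jD_i^n$. By~\eqref{eq:binom}, the first equality below holds for $n\ge k$. The second defines $V_n$ for $n\ge1$.
\begin{equation}
\label{eq:UV}
U_n=\sum_{j=0}^{k-1}\binom njS_j(n),\qquad V_n=\sum_{j=0}^{k-1}\tau^{jn}S_j(n).
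\end{equation}
The next two lemmas express $V_n$ through powers of simple matrices. Call a matrix \emph{almost simple} if it is diagonalizable and its non-zero eigenvalues have multiplicity one.

\begin{lemma}
\label{lem:pieces}
Given $A\in\Q^{k\times k}$, with $C$ and $D$ as above, one can compute in polynomial time rational matrices $E_l$ and $F_{j,l}$, for $1\le l\le h\le k$ and $1\le j<k$, such that all the $DE_l$ and $DF_{j,l}$ are almost simple and, for $n\ge1$,
\[
D^n=\sum_{l=1}^h(DE_l)^n,\qquad C^jD^n=\sum_{l=1}^h\bigl((DF_{j,l})^n-(DE_l)^n\bigr).
\]
\end{lemma}

\begin{proof}
Factor $\chi$ over $\Q$~\cite{LLL}. For each $s\in\{1,\ldots,k\}$ and each irreducible factor $f$, compute a basis of $\ker N^s\cap\ker f(D)$. For fixed $s$ these spaces sum to $\ker N^s$, since $\ker N^s$ is $D$-invariant and $D$ is diagonalizable.

We build a list of subspaces by scanning these bases in order of increasing $s$. Whenever a basis vector $\mathbf y$, belonging to the factor $f$, lies outside the sum of the subspaces chosen so far, we add the span of $\mathbf y,D\mathbf y,\ldots,D^{\deg f-1}\mathbf y$. On this span $D$ has the irreducible characteristic polynomial $f$. So the span has no proper non-zero $D$-invariant rational subspace, and it meets the earlier sum trivially. After stage $s$, the chosen subspaces have direct sum $\ker N^s$. At the end we obtain $\Q^k=W_1\oplus\cdots\oplus W_h$. All vectors used have polynomial size, since the bases were fixed before the scan.

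Let $E_l$ be the projection onto $W_l$ along the other summands. It commutes with $D$. For $j\ge1$, the matrix $C^j$ maps $\ker N^s$ into $\ker N^{s-1}$. It therefore maps $W_l$ into the sum of the summands from earlier stages, and so $E_lC^jE_l=0$. It follows that
\[
F_{j,l}=E_l+E_lC^j
\]
is another projection onto $W_l$ that commutes with $D$. Each of $DE_l$ and $DF_{j,l}$ acts as $D$ on $W_l$ and as zero on a complement, so it is almost simple. Their $n$th powers are $E_lD^n$ and $F_{j,l}D^n$. Both identities now follow from $\sum_lE_l=I$. \qed
\end{proof}

\begin{lemma}
\label{lem:complete}
Given an almost simple $G\in\Q^{k\times k}$ with $s=\dim\ker G$, one can compute in polynomial time simple matrices $B_0,\ldots,B_s\in\Q^{k\times k}$ such that $G^n=(1-s)B_0^n+\sum_{l=1}^sB_l^n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Decompose $\Q^k$ as the direct sum of $\im G$ and $s$ lines spanning $\ker G$. Let $\Pi_1,\ldots,\Pi_s$ be the projections onto these lines. Choose distinct $c_1,\ldots,c_s\in\{1,\ldots,k\}$ that are not among the $k-s$ non-zero eigenvalues of $G$. Set $B_0=G+\sum_lc_l\Pi_l$ and $B_l=B_0-c_l\Pi_l$. All these matrices are simple. Since $B_0^n=G^n+\sum_lc_l^n\Pi_l$ and $B_l^n=B_0^n-c_l^n\Pi_l$, we get $\sum_{l=1}^sB_l^n=(s-1)B_0^n+G^n$. \qed
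\end{proof}

Algorithm~\ref{alg:reduce} combines these steps. Multiplying by $\tau^j$ keeps a matrix almost simple, so the algorithm is well defined. It runs in polynomial time and outputs $O(mk^3)$ matrices. By the two lemmas, $\sum\BBB^n=V_n$ for all $n\ge1$.

\begin{algorithm}[t]
\caption{Reduction to rational simple matrices}
\label{alg:reduce}
\begin{algorithmic}[1]
\Statex {\bfseries Input:} an instance $\AAA$ of dimension $k$
\Statex {\bfseries Output:} the instance $\BBB$ of Theorem~\ref{thm:main}
\State Compute $\tau$ satisfying~\eqref{eq:tau}, and let $\BBB$ be the empty list
\For{$i=1,\ldots,m$}
 \State Compute $D$, $E_l$ and $F_{j,l}$ for $A_i$ by Lemma~\ref{lem:pieces}
 \State Append $(w_i,DE_l)$ to $\BBB$ for each $l$
 \State Append $(w_i,\tau^jDF_{j,l})$ and $(-w_i,\tau^jDE_l)$ for each $l$ and each $1\le j<k$
\EndFor
\State Replace each $(w,G)$ in $\BBB$ by $((1-s)w,B_0),(w,B_1),\ldots,(w,B_s)$, using Lemma~\ref{lem:complete}
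\State \Return $\BBB$
\end{algorithmic}
\end{algorithm}

\subsection{Comparing signs}

The objects introduced here are used only in the analysis. Let $P_{i,\alpha}$ be the spectral projection of $A_i$ at $\alpha$, taken to be zero if $\alpha$ is not an eigenvalue of $A_i$. For $n\ge1$,
\[
S_j(n)=\sum_{\alpha\in\Lambda}\alpha^nK_{j,\alpha},\qquad\text{where }K_{j,\alpha}=\sum_iw_iC_i^jP_{i,\alpha}.
\]
The entries of $K_{j,\alpha}$ are algebraic. If $j\ge1$, then $K_{j,\alpha}=0$ unless $\alpha$ is a defective eigenvalue of some $A_i$.

Let $L\ge1$ be a common multiple of the orders of all roots of unity of the form $\alpha/\alpha'$ or $\alpha/|\alpha|$ with $\alpha,\alpha'\in\Lambda$. Then no quotient of two distinct numbers of the form $\alpha^L$ is a root of unity. Also, $\alpha^L$ is a positive real exactly when $\alpha$ is of real type.

A \emph{track} is a triple $(p,q,r)$ with $1\le p,q\le k$ and $k\le r<k+L$. It follows the entry $[p,q]$ along the exponents $n=r+Lt$, $t\in\mathbb N$. The finitely many tracks cover all entries at all exponents $n\ge k$. On a given track, write $u(t)=U_n[p,q]$ and $v(t)=V_n[p,q]$. By~\eqref{eq:UV},
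\begin{equation}
\label{eq:track}
u(t)=\sum_{j,\beta}\binom njc_{j,\beta}\beta^t,\qquad v(t)=\sum_{j,\beta}\tau^{jn}c_{j,\beta}\beta^t,
\end{equation}
where $\beta$ ranges over $\{\alpha^L:\alpha\in\Lambda\}$ and $c_{j,\beta}=\sum_{\alpha^L=\beta}\alpha^rK_{j,\alpha}[p,q]$.

The track is \emph{null} if all the $c_{j,\beta}$ vanish, in which case $u=v=0$. Otherwise, let $\sigma$ be the largest $|\beta|$ for which some $c_{j,\beta}$ is non-zero. Let $d$ be the largest $j$ for which $c_{j,\beta}\ne0$ for some $\beta$ of modulus $\sigma$. The \emph{leading sum} of the track is
\[
g(t)=\sum_{|\beta|=\sigma}c_{d,\beta}\,(\beta/\sigma)^t .
\]
We say that $\beta$ \emph{occurs in} $g$ if $|\beta|=\sigma$ and $c_{d,\beta}\ne0$. Since $S_d(n)$ is real and distinct geometric sequences are linearly independent, $c_{d,\bar\beta}=\overline{c_{d,\beta}}$. Hence $g$ is real-valued, and Lemma~\ref{lem:trig} applies to it. A non-null track is \emph{regular} if $d=0$ or $g$ is constant.

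\begin{lemma}
\label{lem:sign}
The following hold on every non-null track.
\begin{enumerate}
\item For all large $t$, we have $g(t)\ne0$ and $v(t)$ has the sign of $g(t)$. If the track is regular, the same holds for $u(t)$.
\item If $g$ takes a negative value, then both $u$ and $v$ are negative infinitely often.
\item If $d\ge1$, then every $\beta$ occurring in $g$ equals $\alpha^L$ for some $\alpha\in\Delta(\AAA)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:tau}, $|\beta|<\sigma$ implies $\tau^{kL}|\beta|<\sigma$. So~\eqref{eq:track} gives, for some $\kappa\in(0,1)$,
\begin{equation}
\label{eq:asymp}
\frac{v(t)}{\tau^{dn}\sigma^t}=g(t)+O(\kappa^t),\qquad
\frac{u(t)}{\binom nd\sigma^t}=g(t)+\begin{cases}O(\kappa^t)&\text{if }d=0,\\ O(1/t)&\text{if }d\ge1.\end{cases}
\end{equation}
By Lemma~\ref{lem:trig}(3), an error $O(\kappa^t)$ is eventually smaller than $|g(t)|$. So is an error $O(1/t)$ when $g$ is a non-zero constant. This proves (1). Part (2) follows from~\eqref{eq:asymp} and Lemma~\ref{lem:trig}(1).

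For (3), since $c_{d,\beta}\ne0$, there is an $\alpha\in\Lambda$ with $\alpha^L=\beta$ and $K_{d,\alpha}\ne0$. This $\alpha$ is defective, and it remains to show that it is maximal. The sequence $u$ is a rational LRS. The polynomials $\binom{r+Lt}{j}$ in $t$ have distinct degrees, so the roots of the minimal recurrence of $u$ are exactly those $\beta'$ for which some $c_{j,\beta'}$ is non-zero. These roots include $\beta$, have modulus at most $\sigma$, and are closed under Galois conjugation. Every conjugate $\alpha'$ of $\alpha$ therefore satisfies $|\alpha'|^L\le\sigma=|\alpha|^L$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\BBB$ be the output of Algorithm~\ref{alg:reduce}, so that $\sum\BBB^n=V_n$. By parts (1) and (2) of Lemma~\ref{lem:sign}, $\BBB$ is eventually non-negative exactly when
\begin{equation}
\label{eq:crit}
g(t)\ge0\quad\text{for all }t,\text{ on every non-null track.}
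\end{equation}
It is eventually positive exactly when~\eqref{eq:crit} holds and no track is null.

\smallskip
(1) If $\AAA$ is eventually non-negative, then~\eqref{eq:crit} holds by Lemma~\ref{lem:sign}(2). If $\AAA$ is eventually positive, then in addition no track is null.

\smallskip
(2) Here every $C_i$ is zero and $D_i=A_i$, so $V_n=S_0(n)=U_n$ for all $n\ge1$.

\smallskip
(3) Consider a non-null track with $d\ge1$. By Lemma~\ref{lem:sign}(3) and tameness, only $\beta=\sigma$ can occur in $g$. So every non-null track is regular, and Lemma~\ref{lem:sign}(1) applies.

\smallskip
(4) One direction is (1). For the other, assume~\eqref{eq:crit}. It suffices to show that every non-null track is regular, since $u$ is then eventually positive on each of them. Suppose that a non-null track is not regular. Then $d\ge1$. By Lemma~\ref{lem:trig}(2), $\sigma$ occurs in $g$. As $g$ is not constant, some $\beta\ne\sigma$ occurs too. By Lemma~\ref{lem:sign}(3),
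\begin{equation}
\label{eq:witness}
\begin{gathered}
\Delta(\AAA)\text{ contains an element of real type and a rotating element,}\\
\text{both of modulus }\sigma^{1/L}.
\end{gathered}
\end{equation}
This contradicts non-resonance.

\smallskip
(5) Again one direction is (1). Suppose that $\BBB$ is eventually positive, and that none of $A_2,\ldots,A_m$ has an eigenvalue of real type. Then~\eqref{eq:crit} holds and no track is null. As in (4), it suffices to rule out~\eqref{eq:witness} on every track.

Let $T=A_1\sum_\alpha P_{1,\alpha}$, where $\alpha$ ranges over the eigenvalues of real type. This set is closed under complex conjugation, so $T$ is real. On any track, $w_1T^n[p,q]$ is the part of $u(t)$ in~\eqref{eq:track} that comes from the positive real $\beta$. By Lemma~\ref{lem:trig}(2), $c_{d,\sigma}>0$, and so
\[
w_1T^n[p,q]=\binom nd\sigma^t\bigl(c_{d,\sigma}+o(1)\bigr)>0\qquad\text{for all large }t.
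\]
Thus $w_1T^n>0$ for all large $n$. The matrices $T^n$ and $T^{2n}$ cannot both be entrywise negative. Hence $w_1>0$, and some power of $T$ is positive.

By Perron's theorem applied to that power, $T$ has a non-zero eigenvalue $\rho$ of algebraic multiplicity one, whose modulus exceeds that of all its other eigenvalues, and whose spectral projection $P_{1,\rho}$ is positive. So $\rho$ is the only element of $\Lambda$ of real type with modulus at least $|\rho|$, and it is not defective. On every track it follows that
\[
c_{0,\rho^L}=w_1\rho^rP_{1,\rho}[p,q]\ne0,
\]
and hence $\sigma^{1/L}\ge|\rho|$. No element of $\Delta(\AAA)$ of real type has such a modulus, so~\eqref{eq:witness} fails. \qed
\end{proof}

\paragraph{Remark.} Consider the instance in~\eqref{eq:gadget} with parameter $r=4>\pi\Lag(x)$. It is not eventually non-negative. However, its leading sums have the forms $1\pm\cos n\theta$ and $1\pm\sin n\theta$, so it satisfies~\eqref{eq:crit}. Thus non-resonance cannot be omitted from part (4). Only one of its two matrices has an eigenvalue of real type, so part (5) does not extend to eventual non-negativity.

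\section{Decision procedures for special cases}
\label{sec:decide}

\subsection{Non-resonant instances}

\begin{theorem}
\label{thm:decide}
The following problems are in $\PS$, and in $\PT$ when both $m$ and $k$ are fixed:
\begin{enumerate}
\item $\ENN$ and $\EP$, restricted to non-resonant instances;
\item $\EP$, restricted to instances in which at most one matrix has an eigenvalue of real type.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to decide the same problem for $\BBB$. For $n\ge1$, each entry of $V_n$ is a linear combination, with constant coefficients, of the sequences $(\tau^j\alpha)^n$ with $j<k$ and $\alpha\in\Lambda$. It is therefore a simple rational LRS of order at most $mk^2$. A recurrence for it is computable in polynomial time: multiply the characteristic polynomials of the $\tau^jD_i$, take the squarefree part, and remove the root $0$. For $\ENN$, apply Proposition~\ref{prop:OW} to the $k^2$ entries.

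For $\EP$, let $\nu\ge1$ be a common denominator of all weights and matrix entries in $\BBB$. Then $\nu^{n+1}V_n$ is an integer matrix, so $V_n[p,q]>0$ if and only if $V_n[p,q]-\nu^{-n-1}\ge0$. This difference is a simple LRS of order at most $mk^2+1$, and Proposition~\ref{prop:OW} applies again. \qed
\end{proof}

\begin{corollary}
\label{cor:classes}
$\ENN$ and $\EP$ are in $\PS$ for instances in which each $A_i$ satisfies at least one of the following conditions:
\begin{enumerate}
\item it is diagonalizable;
\item each of its eigenvalues is a root of a real number;
\item it has dimension at most $3$;
\item it is a non-negative $4\times4$ matrix;
\item it is an integer matrix of determinant $\pm1$ and dimension at most $5$.
\end{enumerate}
\end{corollary}

\begin{proof}
We show that no such matrix has a rotating defective eigenvalue $\alpha$, so that the instance is tame. This is clear in cases 1 and 2. In general, $\alpha$ and $\bar\alpha$ would together have multiplicity at least four. This excludes case 3. It also excludes case 4, because a non-negative matrix has a real eigenvalue. In case 5, the square of the minimal polynomial of $\alpha$ divides the characteristic polynomial. So $\alpha$ would be a non-real quadratic unit, and hence a root of unity. \qed
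\end{proof}

The reduction also transfers the computation of thresholds. The oracle in the next statement is the algorithm of the preprint~\cite[Theorem 1.1]{HeJian}; see also~\cite[Theorem 6.1]{SkolemPos}.

\begin{corollary}
\label{cor:threshold}
Suppose we have an oracle that decides whether all terms of a simple integer LRS are non-negative. Then, for every yes-instance of a problem in Theorem~\ref{thm:decide}, one can compute the least $n_0\ge1$ such that the required inequality holds for all $n\ge n_0$. In particular, with this oracle one can decide whether a non-resonant instance satisfies $\sum\AAA^n\ge0$ (resp.\ $>0$) for all $n\ge1$.
\end{corollary}

\begin{proof}
The tracks and their data $c_{j,\beta},\sigma,d$ are computable. By the proof of Theorem~\ref{thm:main}, every non-null track of a yes-instance is regular and has $g\ge0$. We find, on each of them, a point after which $u$ is positive.

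If $d\ge1$, then $g$ is a positive constant, and the effective error term in~\eqref{eq:asymp} gives such a point. If $d=0$, the terms of modulus $\sigma$ cancel in $u-v$. We can then compute rationals $c>0$ and $\eta\in(0,\sigma)$ with $|u(t)-v(t)|<c\eta^t$ for all $t$. The simple rational LRS $y(t)=v(t)-c\eta^t$ is eventually positive by Lemma~\ref{lem:trig}(3). Clear its denominators by a positive geometric factor, and query its successive tails until one is non-negative. On that tail, $u(t)>y(t)\ge0$.

This bounds $n_0$, and the finitely many earlier exponents can be checked directly. \qed
\end{proof}

\subsection{A fixed number of matrices of fixed dimension}

We can now match Theorem~\ref{thm:hard} at every pair $(m,k)$.

\begin{theorem}
\label{thm:class}
Fix $m,k\ge1$.
\begin{enumerate}
\item $\ENN(m,k)$ is in $\PT$ if $m=1$ or $k\le3$. Otherwise it is Lagrange-hard.
\item $\EP(m,k)$ is in $\PT$ if $m=1$, $k\le3$ or $(m,k)=(2,4)$. Otherwise it is Lagrange-hard.
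\end{enumerate}
\end{theorem}

\begin{proof}
The hardness statements are Theorem~\ref{thm:hard}. If $k\le3$, every instance is tame by the proof of Corollary~\ref{cor:classes}, and Theorem~\ref{thm:decide}(1) applies.

Let $m=1$. Then $\EP$ is covered by Theorem~\ref{thm:decide}(2). For $\ENN$ with $w_1>0$, we use the theorem of D'Costa that eventual non-negativity of a rational matrix is decidable in polynomial time~\cite[Theorem 1]{DCosta}. If $w_1=0$, the answer is yes. If $w_1<0$, the answer is yes exactly when $A_1$ is nilpotent, since $A_1^n\le0$ and $A_1^{2n}\le0$ force $A_1^{2n}=0$.

It remains to treat $\EP(2,4)$. If the instance is resonant, one of its two matrices has a rotating defective eigenvalue $\alpha$. That matrix has characteristic polynomial $(z-\alpha)^2(z-\bar\alpha)^2$, so it has no eigenvalue of real type. Every instance therefore falls under part (1) or part (2) of Theorem~\ref{thm:decide}. The same algorithm decides $\EP$ in both parts. \qed
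\end{proof}

\section{Conclusion}
\label{sec:conc}

Replacing the polynomial factors of Jordan blocks by slow exponentials reduces non-resonant instances of $\ENN$ and $\EP$ to rational simple matrices in polynomial time. Combined with a Perron--Frobenius argument and the known results for one matrix, this gives a polynomial-time algorithm for every fixed $(m,k)$ outside the Lagrange-hard range of Theorem~\ref{thm:hard}.

Decidability of the unrestricted problems remains open, and an algorithm for any further pair $(m,k)$ would compute the Lagrange constants of Section~\ref{sec:prelim}. It would be interesting to know whether, conversely, $\ENN(2,4)$ can be decided with an oracle for constants of this kind. Another question is which conditions on the whole matrix, beyond the one in Theorem~\ref{thm:main}(5), make resonant instances decidable.

\end{document}
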